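\documentclass{amsart}
\usepackage{enumerate,amssymb,thm-restate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\B{\mathcal{B}}
\def\U{\mathcal{U}}
\def\V{\mathcal{V}}
\def\La{\mathcal{L}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Stable measures under linear constraints]{Stable measures in ergodic optimization with linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(X,T)$ be an irreducible one-sided shift of finite type, and let $\C$ be a set of $d$ Lipschitz functions. Following Guo and McGoff, we maximize $\int\phi\,d\mu$ over the invariant measures that annihilate $\C$. We ask which measures remain optimal under all small Lipschitz perturbations of $\phi$. Without constraints, these stable measures are the periodic ones (Yuan--Hunt), and they solve the problem for an open and dense set of $\phi$ (Contreras). We extend both theorems. Under a standard constraint qualification, a measure is stable if and only if its support is an eventually dendric subshift whose cohomology is spanned by the constraints and the constants. For locally constant constraints with arbitrary real values, an open and dense set of $\phi$ has a unique and stable optimal measure. Its support has eventually affine word complexity, with slope at most $d$. We also prove that a subshift has finite-dimensional Lipschitz cohomology if and only if it is eventually dendric.
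\end{abstract}

\maketitle

\section{Introduction}\label{Sect:Intro}

A central aim of ergodic optimization is to describe the invariant measures that maximize the integral of a typical function; see the survey \cite{Jen}. In this paper $X\subset A^{\mathbb N}$ is an irreducible shift of finite type on a finite alphabet $A$, and $T$ is the left shift. We fix $\theta\in(0,1)$ and put two sequences at distance $\theta^n$ when their longest common prefix has length $n$. The space of Lipschitz functions is $\Lip(X)$, and the set of invariant Borel probability measures is $M(X,T)$. Since $\theta$ is arbitrary, all H\"older classes are covered.

To a constraint set $\C\subset C(X)$, Guo and McGoff \cite{GM} associate the feasible set
\[
M_\C(X,T)=\Bigl\{\mu\in M(X,T):\int g\,d\mu=0\text{ for all }g\in\C\Bigr\}
\]
and the problem
\begin{equation}\label{Eqn:Problem}
\sup_{\mu\in M_\C(X,T)}\int\phi\,d\mu .
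\end{equation}
We call the solutions of (\ref{Eqn:Problem}) \emph{optimal} for $\phi$, and we reserve the word \emph{maximizing} for the case $\C=\varnothing$. It is proved in \cite{GM} that a typical $\phi$ has a unique optimal measure. Here we ask whether that measure survives a perturbation of $\phi$, and what it looks like if it does. We say that $\phi\in\Lip(X)$ is \emph{locked} at $\mu$ if $\mu$ is the unique optimal measure for every function in a neighborhood of $\phi$ in $\Lip(X)$. A measure is \emph{stable} if some function is locked at it.

For $\C=\varnothing$ the answer is known. The stable measures are the periodic orbit measures, by work of Yuan and Hunt \cite{YH} (see also \cite{Bou08}). The locked functions are dense, by a theorem of Contreras \cite{Con} (see also \cite{HLMXZ}), and even prevalent \cite{HKL}. Finitely many constraints were studied by Garibaldi and Lopes \cite{GL}, and by Motonaga and Shinoda \cite{MS}, who obtained zero entropy for generic continuous $\phi$ under rationality assumptions. The theorems of Yuan--Hunt and Contreras do not carry over verbatim.

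\begin{example}[One frequency constraint]\label{Ex:Sturm}
Let $X=\{0,1\}^{\mathbb N}$ and $\C=\{x_0-\alpha\}$, with $\alpha\in(0,1)$ irrational. Let $K$ be the Sturmian subshift of slope $\alpha$. Huang, Jenkinson, Xu and Zhang \cite[Theorem D]{HJXZ} showed that every Lipschitz function on $K$ is an affine function of $x_0$ plus a Lipschitz coboundary, and they used this to lock Sturmian measures on beta-shifts. The same mechanism (Proposition \ref{Prop:Lock}) shows that $-\dist(\cdot,K)$ is locked at the Sturmian measure in (\ref{Eqn:Problem}). This measure gives no mass to any periodic orbit.
\end{example}

The correct replacement for periodic orbits comes from combinatorics on words. A \emph{subshift} is a non-empty closed set $K\subset A^{\mathbb N}$ with $T(K)=K$. Let $\La(K)$ be its language, and let $p_K(n)$ be the number of its words of length $n$. The \emph{extension graph} $E(v)$ of $v\in\La(K)$ is the bipartite graph with a left vertex for each letter $a$ such that $av\in\La(K)$, a right vertex for each letter $b$ such that $vb\in\La(K)$, and an edge $(a,b)$ whenever $avb\in\La(K)$. Following Dolce and Perrin \cite{DP}, we call $K$ \emph{eventually dendric} if $E(v)$ is a tree for all long enough $v$. In that case $p_K(n+1)-p_K(n)$ is eventually equal to a constant $s(K)$.

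Our first result characterizes this class analytically. Write $\partial u=u\circ T-u$, and define the \emph{Lipschitz cohomology} of $K$ to be the vector space
\[
H(K)=\Lip(K)/\partial\Lip(K).
\]
Let $c(K)$ be the dimension of the space of locally constant invariant functions on $K$.

\begin{restatable}[Cohomology]{theorem}{cohomology}\label{Thm:Cohomology}
A subshift $K$ satisfies $\dim H(K)<\infty$ if and only if it is eventually dendric. In that case $H(K)$ is spanned by locally constant functions, and $\dim H(K)=s(K)+c(K)$.
\end{restatable}

The `if' direction was proved in \cite{HJXZ} for Sturmian and tuned Sturmian subshifts. For locally constant functions on dendric subshifts see \cite{BC}, and for cohomological equations on minimal Cantor systems with a loss of regularity see \cite{Tre}. Linear complexity already implies that the cohomology of locally constant functions is finite-dimensional \cite{Jul}, but it is not enough for $H(K)$; see Example \ref{Ex:Chacon}.

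To classify stable measures, some condition on $\C$ is needed, since the single constraint $\dist(\cdot,K)$ makes any uniquely ergodic $K$ stable. Given $\C=\{g_1,\dots,g_d\}\subset\Lip(X)$, write $g=(g_1,\dots,g_d)$. We call $\C$ \emph{regular} if $M_\C(X,T)\neq\varnothing$ and either all the $g_i$ are locally constant, or $0$ is in the relative interior of the rotation set $\{\int g\,d\nu:\nu\in M(X,T)\}$.

\begin{restatable}[Stability]{theorem}{stability}\label{Thm:Stability}
Let $\C=\{g_1,\dots,g_d\}$ be regular, let $\mu\in M_\C(X,T)$, and let $K=\supp\mu$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\mu$ is stable;
\item $\mu$ is optimal for all functions in some non-empty open subset of $\Lip(X)$;
\item $K$ is eventually dendric, and $H(K)$ is spanned by $\one,g_1,\dots,g_d$.
\end{enumerate}
In that case $K$ is a disjoint union of $c(K)$ minimal subshifts, and $s(K)+c(K)\le d+1$.
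\end{restatable}

Thus each constraint permits either one more minimal component or one more unit of slope in the complexity function. Our last result states that stable behavior is typical. It requires no rationality, Diophantine or interiority assumption.

\begin{restatable}[Density]{theorem}{density}\label{Thm:Density}
Let $\C$ be a set of $d$ locally constant functions with $M_\C(X,T)\ne\varnothing$. Then the locked functions form an open and dense subset of $\Lip(X)$. For each of them, the support $K$ of the optimal measure is eventually dendric, and there are integers $s\le d$ and $b$ such that $p_K(n)=sn+b$ for all large $n$.
\end{restatable}

For $d=0$, the inequality $s(K)+c(K)\le1$ says that $K$ is one periodic orbit. We thus recover the theorems of Yuan--Hunt and Contreras on $X$, neither of which is used in the proofs. The bound $s\le d$ is sharp (Example \ref{Ex:IET}), and every measure with eventually dendric support arises for suitable constraints (Corollary \ref{Cor:Number}).

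The proofs in \cite{Con,HLMXZ} close up a single orbit. Example \ref{Ex:Sturm} shows that here one must instead construct an aperiodic measure which satisfies the constraints exactly. We first perturb $\phi$ so that an optimal measure has support of zero topological entropy. That support contains a word which forces many letters on both sides of it. The constraints are then met by at most $d+1$ return words, which we reassemble by solving an infinite sequence of finite optimal transport problems. A vertex of a transportation polytope is supported on a forest, and this is the source of the dendric structure.

\vspace{2mm}
\noindent\textbf{Organization of the rest of the paper.} Section \ref{Sect:Background} fixes notation and collects some tools. Theorems \ref{Thm:Cohomology} and \ref{Thm:Stability} are proved in Sections \ref{Sect:Cohomology} and \ref{Sect:Stability}. Section \ref{Sect:Entropy} contains the reduction to zero entropy, and Section \ref{Sect:Density} contains the proof of Theorem \ref{Thm:Density}.

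\section{Background and preliminary results}\label{Sect:Background}

Recoding by higher blocks is a bi-Lipschitz conjugacy that preserves the extension graphs of long words. We therefore assume that $X$ is defined by forbidding words of length two. The cylinder of a word $v$ is $[v]$, and $\La_n(K)$ is the set of words of length $n$ in $\La(K)$. A \emph{factor} of a word is a block of consecutive letters.

\subsection{Lipschitz functions}
Let $|f|_\theta$ be the Lipschitz constant of $f$, and let $\|f\|=\|f\|_\infty+|f|_\theta$. By McShane's theorem, a Lipschitz function on a subshift of $X$ extends to $X$ with the same norm. A function has \emph{depth} $n$ if it depends only on the first $n$ letters. If $f_n$ has depth $n$ and $\|f_n\|_\infty\le\eta\theta^n$ for each $n\ge0$, then
\begin{equation}\label{Eqn:Series}
\Bigl\|\sum_nf_n\Bigr\|\le\frac{3\eta}{1-\theta}.
\end{equation}
Conversely, let $f$ be Lipschitz. For a non-empty word $v$ of the language, put $\hat f(v)=\max_{[v]}f-\max_{[v^-]}f$, where $v^-$ is $v$ without its last letter. Telescoping gives
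\begin{equation}\label{Eqn:Expansion}
f=\max f+\sum_v\hat f(v)\one_{[v]},\qquad -|f|_\theta\,\theta^{|v|-1}\le\hat f(v)\le0 .
\end{equation}

Let $\beta(f)=\max_{\nu\in M(X,T)}\int f\,d\nu$. We use the following form of the Ma\~n\'e lemma.

\begin{proposition}[see \cite{Bou11,Con}]\label{Prop:Mane}
For every $f\in\Lip(X)$ there is $u\in\Lip(X)$ such that $F=f-\beta(f)-\partial u$ satisfies $F\le0$. Hence an invariant measure is maximizing for $f$ if and only if $F$ vanishes on its support.
\end{proposition}

We also use the minimax theorem \cite{Sion}: for a continuous function on a product of two compact convex sets that is affine in each variable, $\min\max=\max\min$.

\subsection{Extension graphs}

\begin{lemma}\label{Lem:Forest}
Let $K$ be a subshift such that $E(v)$ is a forest whenever $|v|\ge n_0$.
\begin{enumerate}[(i)]
\item $K$ is eventually dendric, and $S=\sup_n(p_K(n+1)-p_K(n))$ is finite.
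\item Let $n\ge n_0$, $\ell\ge1$ and $B=4S\ell+2$. Every function $f$ on $K$ of depth $n+2\ell$ can be written as $f=f'+\partial u$, where $f'$ has depth $n+\ell$, $u$ has depth $n+2\ell$, $\|f'\|_\infty\le B\|f\|_\infty$ and $\|u\|_\infty\le\ell B\|f\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Counting edges and vertices gives Cassaigne's identity \cite{Cas}. For $n\ge n_0$ it reads
\[
p_K(n+2)-2p_K(n+1)+p_K(n)=\sum_{v\in\La_n(K)}\bigl(1-\#\{\text{components of }E(v)\}\bigr).
\]
Thus the non-negative integers $p_K(n+1)-p_K(n)$ are non-increasing for $n\ge n_0$. They are eventually constant, and from then on every $E(v)$ is connected. This proves (i).

For $v\in\La_n(K)$, define $E_\ell(v)$ in the same way as $E(v)$, with words of length $\ell$ in place of letters. This graph is a forest, as observed in \cite{Tree}; we include a proof. Alternating signs along a cycle would give a non-zero function $z$ on the words $pvq\in\La(K)$ with $|p|=|q|=\ell$, having sum zero at each vertex. By summing over the outer letters, we obtain functions $z_{i,j}$ on the words $pvq$ with $|p|=i$ and $|q|=j$, and $z_{i,0}=z_{0,j}=0$. If $z_{i-1,j}=z_{i,j-1}=0$, then $z_{i,j}$ gives edge weights on the extension graphs of words of length $n+i+j-2$, with sum zero at each vertex. Such weights vanish on a forest. By induction $z=z_{\ell,\ell}=0$, a contradiction.

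On each side, $E_\ell(v)$ has at most $p_K(n+2\ell)-p_K(n+\ell)\le S\ell$ vertices of degree at least two. So its simple paths have at most $2S\ell+1$ edges. Give the value $0$ to one vertex in each component, and solve the equations $f(pvq)=f_1(pv)+f_2(vq)$ along paths. Doing this for all $v$ gives $f=f_1+f_2\circ T^\ell$, where $f_1,f_2$ have depth $n+\ell$ and are bounded by $(2S\ell+1)\|f\|_\infty$. Take $f'=f_1+f_2$ and $u=\sum_{0\le i<\ell}f_2\circ T^i$.
\end{proof}

\subsection{Prescribing frequencies}
The next lemma changes the frequencies of some words while controlling the effect on all others. Let $\V\subset\La(X)$ contain the empty word and be closed under taking factors. Let $\U(\V)$ consist of the words of $\La(X)$ that have length at most one, or have the form $avb$ with $a,b\in A$ and $v\in\V$. This set is also closed under taking factors.

\begin{lemma}\label{Lem:Lift}
Let $\U=\U(\V)$ and $\nu,\mu\in M(X,T)$. There is $\nu'\in M(X,T)$ such that $\nu'[u]=\mu[u]$ for all $u\in\U$, and such that whenever $\nu[v]>0$,
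\begin{equation}\label{Eqn:Lift}
\nu[v]-\nu'[v]\le\sum_{v=puq,\ u\in\U}\frac{\nu[v]}{\nu[u]}\,\bigl|\nu[u]-\mu[u]\bigr| .
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa(v)=0$ if $\nu[v]=0$. Otherwise put
\[
\kappa(v)=\nu[v]\,\min\{\mu[u]/\nu[u]:u\in\U\text{ is a factor of }v\}.
\]
Then $\sum_a\kappa(av)\le\kappa(v)$ and $\sum_b\kappa(vb)\le\kappa(v)$, and $\kappa(u)\le\mu[u]$ for $u\in\U$. Also, $\nu[v]-\kappa(v)$ is at most one of the terms on the right of (\ref{Eqn:Lift}). It therefore suffices to construct $\nu'\ge\kappa$ that agrees with $\mu$ on $\U$.

Set $\nu'=\mu$ on words of length at most two, and $\nu'=0$ outside $\La(X)$. Suppose that $\nu'\ge\kappa$ has been defined consistently up to length $n+1$, where $n\ge1$, and let $v\in\La_n(X)$. If $v\in\V$, set $\nu'[avb]=\mu[avb]$. If $v\notin\V$, consider the non-negative numbers
\[
l(a)=\nu'[av]-\sum_b\kappa(avb),\qquad r(b)=\nu'[vb]-\sum_a\kappa(avb).
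\]
These two families have the same total $R$. Set $\nu'[avb]=\kappa(avb)+l(a)r(b)/R$, omitting the last term if $R=0$. This vanishes outside $\La(X)$, because $av,vb\in\La(X)$ implies $avb\in\La(X)$. In both cases $\sum_b\nu'[avb]=\nu'[av]$ and $\sum_a\nu'[avb]=\nu'[vb]$. Induction and Kolmogorov's extension theorem give the required invariant measure.
\end{proof}

\subsection{Lagrange multipliers}

\begin{lemma}\label{Lem:Multiplier}
If $\C$ is regular and $\mu$ is optimal for $\psi\in\Lip(X)$, then $\mu$ is maximizing for $\psi+t\cdot g$ for some $t\in\R^d$.
\end{lemma}

\begin{proof}
If $0$ is in the relative interior of the rotation set, let $-t$ be a supergradient at $0$ of the concave function $y\mapsto\max\{\int\psi\,d\nu:\int g\,d\nu=y\}$.

Suppose instead that $g$ has depth $k\ge2$. The vectors $(\nu[u])_{|u|\le k}$, for $\nu\in M(X,T)$, form a polytope, since every consistent probability vector on $\La_k(X)$ comes from a Markov measure. By Hoffman's bound \cite{Hof}, the distance to the solution set of a solvable finite system of linear inequalities is at most a constant times the violation. So for each $\nu\in M(X,T)$ there is $\mu_1\in M_\C(X,T)$ with
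\[
\sum_{|u|\le k}\bigl|\nu[u]-\mu_1[u]\bigr|\le C\Bigl|\int g\,d\nu\Bigr|,
\]
where $C$ is independent of $\nu$. Apply Lemma \ref{Lem:Lift} to $\nu$, $\mu_1$ and the words of length at most $k$. We obtain $\nu'\in M_\C(X,T)$ such that
\[
\sum_{|v|=n}\bigl|\nu[v]-\nu'[v]\bigr|=2\sum_{|v|=n}\bigl(\nu[v]-\nu'[v]\bigr)_+\le2C(n+1)\Bigl|\int g\,d\nu\Bigr|
\]
for all $n$. By (\ref{Eqn:Expansion}) and the optimality of $\mu$, there is a constant $R$ with
$\int\psi\,d\nu-R|\int g\,d\nu|\le\int\psi\,d\mu$ for all $\nu\in M(X,T)$. The minimax theorem on $\{|t|\le R\}\times M(X,T)$ now provides $t$.
\end{proof}

\section{Cohomology}\label{Sect:Cohomology}

We begin by computing the cohomology of an eventually dendric subshift.

\begin{proposition}\label{Prop:Finite}
If $K$ is eventually dendric, then $H(K)$ is spanned by locally constant functions and has dimension $s(K)+c(K)$.
\end{proposition}

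\begin{proof}
Choose $\ell\ge1$ so large that $E(v)$ is a tree for $|v|\ge\ell$, and that $B=4S\ell+2$ satisfies $B\theta^\ell\le1/2$. Let $V_j$ be the space of functions on $K$ of depth $j\ell$. Iterating Lemma \ref{Lem:Forest}(ii), we can write any $f\in V_j$, for $j\ge2$, as
\begin{equation}\label{Eqn:Push}
f=f'+\partial\sum_{i=3}^ju_i,\qquad\|f'\|_\infty\le B^{j-2}\|f\|_\infty,\quad\|u_i\|_\infty\le\ell B^{j-i+1}\|f\|_\infty,
\end{equation}
with $f'\in V_2$ and $u_i\in V_i$. By (\ref{Eqn:Expansion}), a Lipschitz function is a sum $\sum_{j\ge2}f_j$ with $f_j\in V_j$ and $\|f_j\|_\infty\le C\theta^{j\ell}$. Apply (\ref{Eqn:Push}) to each term. The series $\sum_j f_j'$ converges in $V_2$. For fixed $i$, the functions $u_i$ have total supremum norm at most $2C\ell B\theta^{i\ell}$, so the sum of all of them is Lipschitz by (\ref{Eqn:Series}). Hence $V_2$ maps onto $H(K)$.

To find the kernel, suppose that $f=\partial u\in V_2$ with $u$ Lipschitz. Approximating $u$ by a function of depth $j\ell-1$, we see that $f$ differs from the coboundary of a locally constant function by an element of $V_j$ of size $O(\theta^{j\ell})$. By (\ref{Eqn:Push}), this error can be replaced by an element of $V_2$ of size $O(2^{-j})$. Every subspace of the finite-dimensional space $V_2$ is closed, so we may take $u$ to be locally constant.

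Suppose that $u$ has depth $n\ge2\ell$, and let $|v|=n-1$. For each edge $(a,b)$ of $E(v)$ we have $u(vb)=u(av)+f(av)$. Since $E(v)$ is connected, $u(vb)$ is independent of $b$. Thus $u$ has depth $n-1$, and by induction it has depth $2\ell-1$. This applies also when $f=0$. Therefore
\[
\dim H(K)=p_K(2\ell)-\bigl(p_K(2\ell-1)-c(K)\bigr)=s(K)+c(K).\qedhere
\]
\end{proof}

For the converse, we pass to limits of extension graphs. If $p$ is a left-infinite word and $q$ is a right-infinite word, let $p^{(\ell)}$ and $q^{(\ell)}$ be their suffix and prefix of length $\ell$, respectively. Given words $v_n\in\La(K)$ with $|v_n|\to\infty$, the \emph{limit graph} of $(v_n)$ joins $p$ to $q$ if, for every $\ell$, we have $p^{(\ell)}v_nq^{(\ell)}\in\La(K)$ for all large $n$. Passing to a subsequence does not remove any edges.

\begin{lemma}\label{Lem:Limit}
If $\dim H(K)<\infty$, then no limit graph contains a cycle.
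\end{lemma}

\begin{proof}
Suppose that $(p_i,q_i)$, for $1\le i\le2k$, are the successive edges of a cycle in the limit graph of $(v_n)$. Fix $m\ge1$ such that the pairs $(p_i^{(m)},q_i^{(m)})$ are distinct. Choose $\ell_n\to\infty$ and points $x_{n,i}\in K$ beginning with $p_i^{(\ell_n)}v_nq_i^{(\ell_n)}$. We may assume that $\ell_n,|v_n|\ge2m$. For integers $t\ge-\ell_n$ and $f\in\Lip(K)$, put
\[
a_{n,t}(f)=\theta^{-|v_n|}\sum_{i=1}^{2k}(-1)^if(T^{\ell_n+t}x_{n,i}).
\]
Pairing the edges at their left vertices gives the first of the following bounds, and pairing them at their right vertices gives the second:
\begin{equation}\label{Eqn:Pair}
|a_{n,t}(f)|\le
\begin{cases}
k\,\theta^{|t|}\,|f|_\theta&\text{if }-\ell_n\le t<0,\\
k\,\theta^{\ell_n-t}\,|f|_\theta&\text{if }0\le t\le|v_n|.
\end{cases}
\end{equation}
The first pairing also shows that $a_{n,t}(f)=0$ if $t<0$ and $f$ has depth $|v_n|+|t|$.

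Let $Q$ be a polynomial of degree less than $2m$ that equals $1$ at $-m$ and vanishes at the other integers in $(-2m,0)$. By (\ref{Eqn:Pair}), the functionals
\[
\Lambda_n=\sum_{t=-\ell_n}^{-1}Q(t)\,a_{n,t}
\]
are uniformly bounded on $\Lip(K)$. Let $f_n$ be $\theta^{|v_n|}$ times the indicator function of $[p_{2k}^{(m)}v_nq_{2k}^{(m)}]$. Then $\|f_n\|\le1+\theta^{-2m}$. Moreover, $a_{n,-m}(f_n)=1$, and $a_{n,t}(f_n)=0$ for $t\le-2m$. Hence $\Lambda_n(f_n)=1$, while $\Lambda_{n'}(f_n)=0$ for all large $n'$. It follows that $(\Lambda_n)$ has no Cauchy subsequence in the dual norm.

On the other hand, $a_{n,t}(\partial u)=a_{n,t+1}(u)-a_{n,t}(u)$, and the finite difference of $Q$ of order $2m$ is zero. Summation by parts therefore writes $\Lambda_n(\partial^{2m}u)$ as a combination of the numbers $a_{n,t}(u)$ with $-\ell_n\le t<-\ell_n+2m$ or $0\le t<2m$. The coefficients are $O(\ell_n^{2m})$. By (\ref{Eqn:Pair}),
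\[
|\Lambda_n(\partial^{2m}u)|\le C\ell_n^{2m}\theta^{\ell_n}\|u\| .
\]
The range of $\partial$ has finite codimension, and hence so does the range of $\partial^{2m}$. Let $W$ be a finite-dimensional complement to the latter. By the open mapping theorem, every $f$ has the form $w+\partial^{2m}u$ with $w\in W$ and $\|w\|+\|u\|\le C'\|f\|$. Any subsequence of $(\Lambda_n)$ that converges on $W$ is therefore Cauchy in norm. Such a subsequence exists, which is a contradiction.
\end{proof}

Call $v\in\La(K)$ \emph{simple} if there are letters $a_0,b_0$ such that every edge $(a,b)$ of $E(v)$ has $a=a_0$ or $b=b_0$. In that case $E(v)$ is a forest, since at most one left vertex has degree greater than one.

\begin{lemma}\label{Lem:Simple}
If no limit graph of $K$ contains a cycle, then all long enough words of $\La(K)$ are simple.
\end{lemma}

\begin{proof}
Suppose that the words $u_n$ are not simple and that $|u_n|\to\infty$. We pass to subsequences freely. We may assume that all the graphs $E(u_n)$ have the same edge set $E$. By compactness, each $e=(a,b)\in E$ gives an edge $(p_e,q_e)$ of the limit graph of $(u_n)$, where $p_e$ ends with $a$ and $q_e$ begins with $b$. As $u_n$ is not simple, the $p_e$ are not all equal, and neither are the $q_e$. We may also assume that the prefixes of $u_n$ converge to a right-infinite word $z$, and its suffixes to a left-infinite word $z'$. All finite factors of $p_ez$ and of $z'q_e$ then belong to $\La(K)$.

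Write $u_n=u_n'u_n''$, where $u_n'$ is the longest common prefix of $u_n$ and $z$. Then $|u_n'|\to\infty$. We claim that $|u_n''|$ is bounded. If not, then along a subsequence $u_n''$ and $T^{|u_n'|}z$ converge to right-infinite words with different first letters. Both words are joined to every $p_e$ in the limit graph of $(u_n')$. This gives a cycle of length four, and the claim follows. The symmetric claim holds for $z'$.

We may therefore write $u_n=yv_ny'$, where the words $y,y'$ are fixed, $yv_n$ is a prefix of $z$, and $v_ny'$ is a suffix of $z'$. We may assume that the part of $z$ following $yv_n$ converges to some $q_0$, and that the part of $z'$ preceding $v_ny'$ converges to some $p_0$. For every $e\in E$, the limit graph of $(v_n)$ contains the edges
\[
(p_ey,\,q_0),\qquad(p_0,\,y'q_e),\qquad\bar e=(p_ey,\,y'q_e).
\]
The first two families form stars with centers $q_0$ and $p_0$. Since $u_n$ is not simple, there is $e\in E$ with $p_ey\ne p_0$ and $y'q_e\ne q_0$, so that $\bar e$ belongs to neither star. Choose any other $e'\in E$. The two stars together with $\bar e'$ form a connected graph that contains both endpoints of $\bar e$, but not $\bar e$ itself. Adding $\bar e$ produces a cycle, a contradiction.
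\end{proof}

\cohomology*

\begin{proof}
One direction and the dimension formula are Proposition \ref{Prop:Finite}. The other direction follows from Lemmas \ref{Lem:Limit}, \ref{Lem:Simple} and \ref{Lem:Forest}(i).
\end{proof}

\begin{remark}\label{Rmk:Simple}
The same chain of implications shows that all long words of an eventually dendric subshift are simple. This fact is due to Dolce and Perrin \cite{DP}.
\end{remark}

\section{Stability}\label{Sect:Stability}

The passage from cohomology to locking follows the idea used for Sturmian beta-shifts in \cite{HJXZ}.

\begin{proposition}\label{Prop:Lock}
Let $\C=\{g_1,\dots,g_d\}\subset\Lip(X)$, let $\mu$ be optimal for $\psi\in\Lip(X)$, and let $K=\supp\mu$. If $H(K)$ is spanned by $\one,g_1,\dots,g_d$, then $\psi-\varepsilon\dist(\cdot,K)$ is locked at $\mu$ for every $\varepsilon>0$.
\end{proposition}

\begin{proof}
Let $f\in\Lip(X)$. By the open mapping theorem, $f=a+t\cdot g+\partial u$ on $K$, with $|a|+|t|+\|u\|\le C\|f\|$. Extend $u$ to $X$ with the same norm. The function $f-a-t\cdot g-\partial u$ vanishes on $K$ and has Lipschitz constant at most $C'\|f\|$. Hence, for all $\nu\in M_\C(X,T)$,
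\[
\Bigl|\int f\,d\nu-\int f\,d\mu\Bigr|\le C'\|f\|\int\dist(\cdot,K)\,d\nu .
\]
Since $f$ is arbitrary, the last integral is positive when $\nu\ne\mu$. So $\mu$ is the unique optimal measure for $\psi-\varepsilon\dist(\cdot,K)+f$ whenever $C'\|f\|<\varepsilon$.
\end{proof}

\stability*

\begin{proof}
Clearly (i) implies (ii), and Proposition \ref{Prop:Lock} with $\psi=0$ shows that (iii) implies (i). Assume (ii). Let $W$ be the subspace of those $\psi\in\Lip(X)$ whose class in $H(K)$ lies in the span of $\one,g_1,\dots,g_d$. By Lemma \ref{Lem:Multiplier} and Proposition \ref{Prop:Mane}, $W$ contains every $\psi$ for which $\mu$ is optimal. Thus $W$ has non-empty interior, and $W=\Lip(X)$. Lipschitz functions on $K$ extend to $X$, so $\one,g_1,\dots,g_d$ span $H(K)$. Theorem \ref{Thm:Cohomology} now gives (iii), together with the bound $s(K)+c(K)\le d+1$.

Distinct ergodic measures on $K$ define linearly independent functionals on $H(K)$. So there are finitely many of them, and $K$ is the union of their supports. Each support is irreducible, and it is eventually dendric by Lemma \ref{Lem:Forest}(i). An irreducible eventually dendric subshift is minimal \cite{DP}. Hence $K$ is a finite disjoint union of minimal subshifts, and their number is $c(K)$.
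\end{proof}

\begin{corollary}\label{Cor:Number}
A measure $\mu\in M(X,T)$ is stable for some regular constraint set if and only if $K=\supp\mu$ is eventually dendric. The least number of constraints needed is $s(K)+c(K)-1$, and they can be chosen locally constant.
\end{corollary}

\begin{proof}
Necessity and the lower bound are contained in Theorem \ref{Thm:Stability}. Conversely, suppose that $K$ is eventually dendric. The class of $\one$ in $H(K)$ is non-zero, since coboundaries have integral zero. Complete it to a basis with locally constant functions $f_i$, and apply Theorem \ref{Thm:Stability} to $g_i=f_i-\int f_i\,d\mu$.
\end{proof}

\begin{example}[Interval exchanges]\label{Ex:IET}
On the full shift over $\{0,\dots,d\}$, prescribe positive and rationally independent letter frequencies. This takes $d$ constraints. Consider the interval exchange with these lengths and the order-reversing permutation. It is regular in the sense of Keane \cite{Kea}, so its natural coding $K$ has $p_K(n)=dn+1$, and all its extension graphs are trees \cite{IET}. By Lemma \ref{Lem:Forest}(ii) with $\ell=1$ and Theorem \ref{Thm:Cohomology}, $H(K)$ is spanned by functions of depth one. The coding of Lebesgue measure is therefore stable, with $s(K)=d$.
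\end{example}

\begin{example}[The Chacon subshift]\label{Ex:Chacon}
The ternary Chacon subshift has complexity $2n+1$, as do the codings above for $d=2$. It is not eventually dendric \cite{DP}. Hence its Lipschitz cohomology is infinite-dimensional, and no regular constraint set makes its invariant measure stable.
\end{example}

\section{Entropy}\label{Sect:Entropy}

Morris \cite{Mor} proved that the maximizing measures of a generic Lipschitz function have zero entropy. Since perturbing $\phi$ moves the Lagrange multiplier, we need a version that holds for all multipliers at once.

\begin{proposition}\label{Prop:Entropy}
Let $g_1,\dots,g_d\in\Lip(X)$. For a dense set of $\psi\in\Lip(X)$, all maximizing measures of all the functions $\psi+t\cdot g$, $t\in\R^d$, have zero entropy.
\end{proposition}

The proof uses random perturbations, as in \cite{BZ}, and a quantitative form of the codimension argument of Bernard and Contreras \cite{BeCo}. It also uses the following variant of a counting argument of Bressaud and Quas \cite{BQ}.

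\begin{lemma}\label{Lem:Short}
Let $K$ be a subshift of topological entropy $h>0$. Fix $a\in(0,h)$ and positive integers $k,M$. For all large $m$, and for every set $S$ of at most $ke^{am}$ words of length $m$, there is a periodic sequence of period at most $e^{am}$ that has a factor of length $m$ outside $S$, and all of whose factors of length $Mm$ lie in $\La(K)$.
\end{lemma}

\begin{proof}
Let $\lambda$ be an ergodic measure on $K$ of entropy $h$, and put $\sigma=\sum_{u\in S}\lambda[u]$. By the Shannon--McMillan theorem, $\sigma\to0$ as $m\to\infty$, uniformly in $S$. Put $n=Mm$, $N=p_K(n)$ and $\ell=\lfloor e^{am}/(2n)\rfloor$. Then $\ell\le N$ and $\log N=nh+o(m)$.

Form the directed graph on $\La_n(K)$ with an edge $v\to v'$ whenever $vv'\in\La(K)$. Call a vertex \emph{new} if its prefix of length $m$ is not in $S$. It suffices to find a closed walk of length at most $2\ell$ through a new vertex, so suppose that there is none. Then a walk with $\ell$ vertices visits each new vertex at most once, and two new vertices appear in the same order in all such walks that contain both. Such a walk is therefore determined by its set of new vertices, together with the sequence obtained by replacing each new vertex by a blank.

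There are at most $(eN/\ell)^\ell$ sets of at most $\ell$ vertices. The entropy of the first $\ell n$ letters under $\lambda$ is at least $\ell nh$, so
\[
\ell nh\le\ell\log(eN/\ell)+\ell(\log2+\sigma\log N).
\]
This gives $\log\ell=o(m)$, which contradicts the choice of $\ell$ for large $m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:Entropy}]
Fix $\phi\in\Lip(X)$ and $\varepsilon\in(0,1)$. Let
\[
\psi=\phi+\sum_{u\in\La(X)}\theta^{|u|}\xi_u\one_{[u]},
\]
where the $\xi_u$ are independent and uniform on $[-\varepsilon,\varepsilon]$. By (\ref{Eqn:Series}), it is enough to show that $\psi$ almost surely has the stated property. Choose a positive integer $M$ with $\theta^M(2|A|/\theta)^{d+1}<1$.

Given $m$, put $\delta=\theta^{Mm}$. For distinct words $u_0,\dots,u_d\in\La_m(X)$ and $t\in\R^d$, let $P_t\subset\R^{d+1}$ be the convex set of vectors $(\nu[u_i])_i$, where $\nu\in M(X,T)$ satisfies
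\begin{equation}\label{Eqn:Almost}
\int(\psi+t\cdot g)\,d\nu\ge\beta(\psi+t\cdot g)-\delta^2 .
\end{equation}
Call $(u_0,\dots,u_d)$ \emph{bad} if $P_t$ contains a translate of $[0,2^{-m}]^{d+1}$ for some $|t|\le m$. By compactness, this is a closed condition on $(\xi_u)$. We first bound its probability.

Condition on all the variables except $s=(\theta^m\xi_{u_i})_i$. Then $\Phi(s,t)=\beta(\psi+t\cdot g)$ is a finite convex function on $\R^{2d+1}$. Its proximal map $J$ is $1$-Lipschitz, and $z-J(z)$ is a subgradient of $\Phi$ at $J(z)$ for every $z$ \cite{Moreau}. Suppose that $\nu$ satisfies (\ref{Eqn:Almost}) at $y=(s,t)$. Put $p=((\nu[u_i])_i,\int g\,d\nu)$ and $y'=J(y+p)$. Then
\begin{align*}
\Phi(y')&\ge\Phi(y)+p\cdot(y'-y)-\delta^2,\\
\Phi(y)&\ge\Phi(y')+(y+p-y')\cdot(y-y').
\end{align*}
Adding these inequalities gives $|y-y'|\le\delta$.

If the tuple is bad, we can choose $t$ and $\nu$ so that $s+(\nu[u_i])_i\in2^{-m}\mathbb Z^{d+1}$. Then $y+p$ is within $\sqrt d\,\delta$ of the set $\Gamma$ of points of $2^{-m}\mathbb Z^{d+1}\times\delta\mathbb Z^d$ of norm at most $Cm$. Here and below, $C$ denotes constants that depend only on $g$ and $\varepsilon$. Thus $s$ is within $(1+\sqrt d)\delta$ of the projection of the finite set $J(\Gamma)$ to $\R^{d+1}$. The probability of this is at most
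\[
C\,|\Gamma|\,\delta^{d+1}\theta^{-m(d+1)}\le Cm^{2d+1}(2/\theta)^{m(d+1)}\theta^{Mm}.
\]
There are at most $|A|^{m(d+1)}$ tuples. By the choice of $M$ and the Borel--Cantelli lemma, almost surely no tuple is bad for large $m$.

Now suppose that some $\psi+t\cdot g$ has a maximizing measure of positive entropy, with support $K$. Choose $a>0$ smaller than both $(\log2)/(d+1)$ and the topological entropy of $K$. For large $m$, apply Lemma \ref{Lem:Short} with $3M$ in place of $M$. Do this $d+2$ times, each time taking $S$ to be the set of factors of length $m$ of the sequences already found. We obtain periodic orbit measures $\nu_{-1},\nu_0,\dots,\nu_d$ and words $u_0,\dots,u_d$ of length $m$, such that $\nu_i[u_i]\ge e^{-am}$ and $\nu_j[u_i]=0$ for $j<i$.

These measures are supported within distance $\theta^{3Mm}$ of $K$. By Proposition \ref{Prop:Mane}, they satisfy (\ref{Eqn:Almost}) for large $m$. Hence $P_t$ contains a simplex of volume at least $e^{-a(d+1)m}/(d+1)!$. The simplex lies in the unit cube, so its inradius is at least its volume times a positive constant depending only on $d$. By the choice of $a$, there is a bad tuple for every large $m$. This event has probability zero.
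\end{proof}

\section{Density}\label{Sect:Density}

\subsection{Markers and return words}
Fix an integer $L\ge1$ and a subshift $K\subset X$. A non-empty word $w\in\La(K)$ is a \emph{marker} if there is exactly one pair of words $\alpha,\omega$ of length $L$ with $\alpha w\omega\in\La(K)$.

\begin{lemma}\label{Lem:Marker}
If $K$ has zero topological entropy, then every non-empty $u\in\La(K)$ is a factor of a marker.
\end{lemma}

\begin{proof}
Otherwise, repeated extension by $L$ letters on each side gives $p_K(|u|+2Ln)\ge2^n$ for all $n$.
\end{proof}

Let $w$ be a marker. A \emph{return word} is a word $r$ such that $rw\in\La(K)$ and $w$ occurs in $rw$ exactly twice, as a prefix and as a suffix. Let $\B$ be a finite non-empty set of return words. Let $Y$ be the subshift formed by the tails of all bi-infinite concatenations of words of $\B$. The positions where the concatenated words begin are called \emph{cuts}.

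For $r\in\B$, the word $\alpha rw\omega$ belongs to $\La(K)$, and it begins and ends with $\alpha w\omega$. Thus $rw\omega$ begins with $w\omega$, and $\alpha r$ ends with $\alpha$. By induction, each cut in a concatenation is preceded by $\alpha$ and followed by $w\omega$. An occurrence of $w$ that starts inside $r$ is contained in $rw$, so $w$ occurs exactly at the cuts.

An occurrence of $w$ in a word $v$ is \emph{deep} if $v$ has at least $L$ letters on each side of it. It is \emph{interior} if $v$ has at least one letter on each side of it. Let $N(v)$ and $I(v)$ count the deep and the interior occurrences, respectively.

\begin{lemma}\label{Lem:Blocks}
Suppose that $v$ occurs in a concatenation and that $N(v)=j$. Then this occurrence lies in a block $\alpha r_0\cdots r_jw\omega$ of the concatenation, and the deep occurrences of $w$ in $v$ are at the beginnings of $r_1,\dots,r_j$. In particular, if $N(v)=0$, then $v\in\La(K)$. Hence $Y\subset X$.
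\end{lemma}

\begin{proof}
Let $v$ occupy the positions $[a,b)$. Number the cuts so that $c_0$ is the last one with $c_0-L<a$. The deep occurrences are then at $c_1,\dots,c_j$, and $b<c_{j+1}+|w|+L$. The last assertion follows by taking $|v|=2$.
\end{proof}

We now treat $\B$ as an alphabet. For a function $f$ on $Y$, define $f^*$ on $\B^{\mathbb N}$ by
\[
f^*(r_0,r_1,\dots)=\sum_{0\le t<|r_0|}f\bigl(T^t(r_0r_1\cdots)\bigr).
\]
A finite shift-invariant measure $m$ on $\B^{\mathbb N}$ determines a finite invariant measure $\lambda_m$ on $Y$, by the formula $\int f\,d\lambda_m=\int f^*\,dm$. It satisfies $\lambda_m[r_1\cdots r_jw]=m[r_1,\dots,r_j]$. We call $m\neq0$ \emph{acyclic} if all extension graphs of its support, including that of the empty word, are forests.

\begin{lemma}\label{Lem:Tower}
Let $m$ be acyclic, with support $Z$, and let $K'=\supp\lambda_m$.
\begin{enumerate}[(i)]
\item $K'$ is eventually dendric.
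\item For each locally constant $f$ on $K'$ there is $b:\B\to\R$ with the following property. If $f_1$ is locally constant and $f_1^*(r_0,r_1,\dots)=b(r_0)$ on $Z$, then $f-f_1\in\partial\Lip(K')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write a long word $v\in\La(K')$ as $p\,r_1\cdots r_nw\,q$, where $r_1\cdots r_nw$ runs from the first to the last occurrence of $w$. Then $n$ is large, so $(r_1,\dots,r_n)$ is a simple word of $Z$, by Lemma \ref{Lem:Forest}(i) and Remark \ref{Rmk:Simple}. Every edge $(a,b)$ of $E(v)$ comes from an edge $(r,r')$ of the extension graph of $(r_1,\dots,r_n)$. Here $|r|>|p|$ and $|r'|>|q|$, since $v$ contains no further occurrence of $w$. So $a$ is determined by $r$, and $b$ is determined by $r'w$. Hence $v$ is simple, and Lemma \ref{Lem:Forest}(i) applies.

(ii) Apply Lemma \ref{Lem:Forest}(ii) repeatedly on $Z$, with $\ell=1$. This gives $f^*=b(r_0)+\partial U$, with $U$ locally constant. Put $f_2=f-f_1$, so that $f_2^*=\partial U$. For $x\in K'$, let $t\ge0$ be the first position at which $w$ occurs, write $T^tx=r_0r_1\cdots$, and set
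\[
u(x)=U(r_0,r_1,\dots)-\sum_{0\le i<t}f_2(T^ix).
\]
Then $u$ is locally constant. The identity $\partial u(x)=f_2(x)$ is immediate if $t>0$, and it follows from $f_2^*=\partial U$ if $t=0$.
\end{proof}

\subsection{Reassembling the return words}
We keep the same $K$, $w$, $\B$ and $Y$. Define
\[
D(\nu,\mu)=\sum_{u\in\La(X)}\theta^{|u|}\bigl|\nu[u]-\mu[u]\bigr|,\qquad\eta_L=\sum_{k\ge L}k(2k+3)\theta^k .
\]
The next proposition is the main step. Its point is that $\eta_L$ tends to zero as $L\to\infty$ and does not depend on $w$, on $\B$, or on the prescribed frequencies.

\begin{proposition}\label{Prop:Transport}
Let $x_r>0$ for $r\in\B$, and let
\[
G=\sum_{v\in\La(Y),\ N(v)\ge1}\gamma(v)\one_{[v]},\qquad|\gamma(v)|\le C_0\theta^{|v|}.
\]
There is an acyclic $m$, with $m[r]=x_r$ for all $r\in\B$, that has the following property. If $\mu'\in M(X,T)$ is the sum of $\lambda_m$ and a measure giving no mass to $[w]$, then
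\[
\int G\,d\nu-\int G\,d\mu'\le C_0\,\eta_L\,D(\nu,\mu')\qquad\text{for all }\nu\in M(X,T).
\]
\end{proposition}

\begin{proof}
Write $G=\sum_{j\ge1}G_j$, where $G_j$ collects the finitely many terms with $N(v)=j$. Say that $\nu\in M(X,T)$ \emph{follows} $\B$ if $\nu[w]=\sum_{r\in\B}\nu[rw]$. By Poincar\'e recurrence in the natural extension of such a measure, almost every bi-infinite sequence that contains $w$ is a concatenation of words of $\B$. So the numbers $m_\nu[r_1,\dots,r_j]=\nu[r_1\cdots r_jw]$ define a shift-invariant measure on $\B^{\mathbb N}$. By Lemma \ref{Lem:Blocks}, there is a linear form $\ell_j$ such that
\begin{equation}\label{Eqn:Linear}
\int G_j\,d\nu=\ell_j\bigl(m_\nu|_{\B^{j+1}}\bigr)\qquad\text{whenever $\nu$ follows $\B$}.
\end{equation}

We construct $m$ inductively, starting from $m[r]=x_r$. Suppose that $m$ has been defined consistently on words of at most $j$ letters of $\B$. Let $P_j$ be the polytope of non-negative functions on $\B^{j+1}$ whose marginals on the first $j$ and on the last $j$ coordinates both equal $m|_{\B^j}$. It is non-empty, as it contains the Markov extension. Let $m|_{\B^{j+1}}$ be a vertex of $P_j$ at which $\ell_j$ is maximal. A cycle in the extension graph of a word of $\B^{j-1}$ would allow us to add and subtract a small amount alternately along its edges, in either direction, without leaving $P_j$. This is impossible at a vertex. So the resulting measure $m$ is acyclic.

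Now fix $\mu'$ and $\nu$ as in the statement, and put $\delta(u)=|\nu[u]-\mu'[u]|$. The set $\U_j=\{u\in\La(X):I(u)<j\}$ equals $\U(\V)$, where $\V$ consists of the words with fewer than $j$ occurrences of $w$. Let $\nu_j$ be the measure given by Lemma \ref{Lem:Lift} for $\nu$, $\mu'$ and $\U_j$. The set $\U_j$ contains $w$ and all the words $r_1\cdots r_iw$ with $i\le j$. Hence $\nu_j$ follows $\B$, and $m_{\nu_j}|_{\B^{j+1}}\in P_j$. The measure $\mu'$ also follows $\B$, with $m_{\mu'}=m$. By (\ref{Eqn:Linear}) and the choice of $m$, we have $\int G_j\,d\nu_j\le\int G_j\,d\mu'$. Therefore
\begin{equation}\label{Eqn:Reduce}
\int G\,d\nu-\int G\,d\mu'\le C_0\sum_{j,n\ge1}\theta^n\sum_{v\in W_{j,n}}\bigl|\nu[v]-\nu_j[v]\bigr|,
\end{equation}
where $W_{j,n}=\{v\in\La_n(X):N(v)\ge j\}$.

Let $U_{j,n}$ be the set of $u\in\La(X)$ for which $k=n-|u|$ satisfies
\[
k\ge L\qquad\text{and}\qquad I(u)<j\le I(u)+k .
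\]
Suppose that $v=puq\in W_{j,n}$ with $u\in\U_j$. Some deep occurrence of $w$ in $v$ is not interior to $u$, so $|p|\ge L$ or $|q|\ge L$. Adding a letter at either end of a word increases $I$ by at most one, so $j\le I(v)\le I(u)+k$. Thus $u\in U_{j,n}$. For given $u$ and $|p|$, the numbers $\nu[puq]$ sum to at most $\nu[u]$. Hence (\ref{Eqn:Lift}) gives
\begin{equation}\label{Eqn:Positive}
\sum_{v\in W_{j,n}}\bigl(\nu[v]-\nu_j[v]\bigr)_+\le\sum_{u\in U_{j,n}}(n-|u|+1)\,\delta(u).
\end{equation}

Next, the union of the cylinders of $W_{j,n}$ is the disjoint union of the sets $T^{-L}[u]$, where $u$ runs over the words of length at most $n-2L$ that end with their $j$th occurrence of $w$. These words have $j-2\le I(u)\le j-1$, so they belong to $U_{j,n}\subset\U_j$. By invariance,
\begin{equation}\label{Eqn:Signed}
\sum_{v\in W_{j,n}}\bigl(\nu_j[v]-\nu[v]\bigr)\le\sum_{u\in U_{j,n}}\delta(u).
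\end{equation}
Since $|y|=2y_+-y$, the bounds (\ref{Eqn:Positive}) and (\ref{Eqn:Signed}) show that the inner sum in (\ref{Eqn:Reduce}) is at most $\sum_{u\in U_{j,n}}(2(n-|u|)+3)\delta(u)$. For given $u$ and $k=n-|u|\ge L$, there are $k$ values of $j$ with $u\in U_{j,n}$. So the right side of (\ref{Eqn:Reduce}) is at most $C_0\eta_L\sum_u\theta^{|u|}\delta(u)$, as required.
\end{proof}

\subsection{A closing lemma with constraints}

\begin{proposition}\label{Prop:Closing}
Let $\C=\{g_1,\dots,g_d\}$ consist of locally constant functions. Suppose that all maximizing measures of $f\in\Lip(X)$ have zero entropy, and that one of them lies in $M_\C(X,T)$. Then for every $\varepsilon>0$ there are $f'\in\Lip(X)$ and $\mu'\in M_\C(X,T)$ such that $\|f'-f\|<\varepsilon$, the measure $\mu'$ is maximizing for $f'$, and $H(\supp\mu')$ is spanned by $\one,g_1,\dots,g_d$.
\end{proposition}

\begin{proof}
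Let $F=f-\beta(f)-\partial u\le0$ be given by Proposition \ref{Prop:Mane}, and put $C_0=|F|_\theta/\theta$. Choose $L$ so large that $\eta=(d+1)C_0\eta_L$ satisfies $3\eta/(1-\theta)<\varepsilon$. Write $\bar g=(\one,g_1,\dots,g_d)$, and suppose that $\bar g$ has depth $k$.

\smallskip
\emph{Choice of markers.}
Let $\mu$ be an extreme point of the compact convex set of maximizing measures that lie in $M_\C(X,T)$. It has at most $d+1$ ergodic components. Otherwise, we could split it into $d+2$ mutually singular invariant pieces and vary their weights in both directions without changing $\int\bar g\,d\mu$. Group together the components that have the same support. This gives $\mu=\mu_1+\dots+\mu_q$ with $q\le d+1$ and distinct supports $K_i$, which we number so that $K_i\not\subset K_j$ for $i<j$. Every invariant measure on $K_i$ is maximizing, so $K_i$ has zero topological entropy.

For $i=1,\dots,q$ in turn, we choose a marker $w_i$ of $K_i$ and a finite set $\B_i$ of its return words, with associated subshift $Y_i$. We require that
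\begin{enumerate}[(a)]
\item $w_i\notin\La(K_j)$ for $j>i$;
\item $|w_i|\ge k$, and for $j<i$ we have $|w_i|\ge|w_j|$ and $w_i\notin\La(Y_j)$.
\end{enumerate}
Since $K_i$ has a dense orbit, some word of $K_i$ belongs to none of the $\La(K_j)$ with $j>i$. For $j<i$, the word $w_j$ occurs with bounded gaps in $Y_j$ and does not occur in $K_i$, so no long word of $K_i$ belongs to $\La(Y_j)$. Lemma \ref{Lem:Marker} therefore provides $w_i$.

As $|w_i|\ge k$, the sum of $\bar g$ along a return word $r$ to $w_i$ is a vector $\bar g_i(r)\in\R^{d+1}$ that depends only on $r$. Every ergodic component of $\mu_i$ gives positive mass to $[w_i]$. By Kac's formula,
\[
\int\bar g\,d\mu_i=\sum_r\mu_i[rw_i]\,\bar g_i(r),
\]
where the sum is over all return words and converges absolutely. In finite dimensions, the mean of an integrable random vector lies in the convex hull of its values. So $\int\bar g\,d\mu_i$ is a positive combination of finitely many of the vectors $\bar g_i(r)$. Let $\B_i$ be the corresponding set of return words.

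By Carath\'eodory's theorem for cones, we may now shrink the sets $\B_i$, discarding any that become empty, so that the family of all the vectors $\bar g_i(r)$, $r\in\B_i$, is linearly independent and
\begin{equation}\label{Eqn:Feasible}
\sum_i\sum_{r\in\B_i}x_{i,r}\,\bar g_i(r)=\int\bar g\,d\mu=(1,0,\dots,0),\qquad x_{i,r}>0 .
\end{equation}
We have $w_i\notin\La(Y_j)$ for all $j\ne i$. For $j<i$ this is part of (b). For $j>i$ it follows from (a), since Lemma \ref{Lem:Blocks} shows that the words of $Y_j$ of length at most $|w_j|$ lie in $\La(K_j)$.

\smallskip
\emph{The measure and the perturbation.}
Let $N_i$ count the deep occurrences of $w_i$. In the notation of (\ref{Eqn:Expansion}), put
\[
G^{i}=\sum_{v\in\La(Y_i),\ N_i(v)\ge1}\hat F(v)\one_{[v]} .
\]
Let $m_i$ be given by Proposition \ref{Prop:Transport} for $G^i$ and the weights $x_{i,r}$, and set $\mu'=\sum_i\lambda_{m_i}$. By (\ref{Eqn:Feasible}), $\mu'\in M_\C(X,T)$.

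No word appears in two of the sums $G^i$. Since $\max F=0$ and $\hat F\le0$, the remainder $F-\sum_iG^i$ is non-positive. We claim that its integral against $\mu'$ is zero. Indeed, suppose that $\mu'[v]>0$ and that $v$ appears in none of the sums. Then $v\in\La(Y_i)$ and $N_i(v)=0$ for some $i$, so $v\in\La(K_i)$ by Lemma \ref{Lem:Blocks}. As $F$ attains its maximum everywhere on $K_i$, we get $\hat F(v)=0$, which proves the claim. Proposition \ref{Prop:Transport} now yields
\[
\int F\,d\nu-\int F\,d\mu'\le\eta\,D(\nu,\mu')\qquad\text{for all }\nu\in M(X,T).
\]
Let $\mathcal H$ be the set of functions $\sum_vh_v\one_{[v]}$ with $|h_v|\le\eta\theta^{|v|}$. It is convex, and it is compact in the supremum norm. The last inequality says that
\[
\max_{\nu\in M(X,T)}\ \min_{h\in\mathcal H}\ \int(f+h)\,d(\nu-\mu')\le0 .
\]
By the minimax theorem, $\mu'$ is maximizing for $f'=f+h$ for some $h\in\mathcal H$. By (\ref{Eqn:Series}), $\|h\|<\varepsilon$.

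\smallskip
\emph{The cohomology.}
The support $K'$ of $\mu'$ is the disjoint union of the subshifts $K_i'=\supp\lambda_{m_i}$. Each long word of $K'$ belongs to only one of them, so $K'$ is eventually dendric by Lemma \ref{Lem:Tower}(i). By Proposition \ref{Prop:Finite}, $H(K')$ is spanned by locally constant functions. Given such a function $f_0$, let $b_i:\B_i\to\R$ be provided by Lemma \ref{Lem:Tower}(ii) on $K_i'$. By linear independence, there is $\tau\in\R^{d+1}$ with $\tau\cdot\bar g_i(r)=b_i(r)$ for all $i$ and all $r\in\B_i$. Then $f_0-\tau\cdot\bar g$ is a Lipschitz coboundary on each $K_i'$, and hence on $K'$.
\end{proof}

\density*

\begin{proof}
The set of locked functions is open by definition. Let $\phi\in\Lip(X)$ and $\varepsilon>0$. Choose $\psi$ as in Proposition \ref{Prop:Entropy} with $\|\psi-\phi\|<\varepsilon$. By compactness, $\psi$ has an optimal measure. By Lemma \ref{Lem:Multiplier}, that measure is maximizing for $f=\psi+t\cdot g$ for some $t$. Apply Proposition \ref{Prop:Closing} to obtain $f'$ and $\mu'$. Then $\mu'$ is optimal for $f'-t\cdot g$, and Proposition \ref{Prop:Lock} shows that
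\[
f'-t\cdot g-\varepsilon\dist(\cdot,\supp\mu')
\]
is locked at $\mu'$. This function is within $4\varepsilon$ of $\phi$, which proves density. The statement about supports follows from Theorem \ref{Thm:Stability}.
\end{proof}

\begin{remark}
Theorem \ref{Thm:Stability} and Proposition \ref{Prop:Entropy} allow constraints that are merely Lipschitz. Local constancy is used in Proposition \ref{Prop:Closing}, where it ensures that reordering the return words does not change $\int g$. We do not know whether locked functions are dense for every regular constraint set, or whether they are prevalent in the setting of Theorem \ref{Thm:Density}.
\end{remark}

\end{document}
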